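\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\jump}[1]{[\![#1]\!]}

\title[Optimal shielding of a nonlinear crack]{Optimal shielding of a nonlinear crack by defects:\\ sharp laws for the anti-plane variational model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{49Q10, 49J40, 74R10, 74P10, 30C62.}

\keywords{Shape-topological control, crack-defect interaction, shielding, non-penetration, strain energy release rate, optimal bound, graded laminate}

\begin{document}

\begin{abstract}
We determine, up to constant factors, how far the strain energy release rate of an anti-plane crack with contact can be reduced by inserting a second elastic material. The defect is an arbitrary measurable set of small area, at most $\pi\varepsilon^2$, kept at distance at least $r<\varepsilon$ from the tip. If $k^2>1$ is the stiffness ratio of the two materials, the best reduction factor is of order $(r/\varepsilon)^{2\lambda_+-1}$, where $\pi\lambda_+=k-1/k+2\arctan(1/k)$.

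This order is attained by finitely many inclusions which approximate a circumferential laminate. Its volume fraction is a piecewise linear function of the polar angle, and every nearly optimal defect has asymptotically the same angular profile. If defects may accumulate at the tip, they can remove the stress singularity when $k^2$ exceeds an explicit threshold, approximately $7.92$, and cannot when $k^2$ is below it.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

This paper is concerned with the limits of shape-topological control in fracture: how strongly can a crack be shielded by defects, and which defects do it best?

In mechanics, shielding of a tip by inclusions and micro-cracks is a classical source of toughness. It has been evaluated for small changes of the moduli, for dilute defects, and for particular arrangements, see \cite{Hut,SH,PMMM}.

In optimal control, the objective is the strain energy release rate (SERR) $J$. For nonlinear cracks with non-penetration \cite{KK}, optimal choice of inclusions was studied in \cite{KLS}. For the linear anti-plane crack, M\"unch and Pedregal \cite{MP} relaxed a two-material design problem by laminates and solved it numerically. Our starting point is the work of Kovtunenko and Leugering \cite{KL}. With the aim of arresting or promoting crack growth, they derived the topological derivative of $J$ with respect to one small defect near a nonlinear anti-plane crack. See \cite{XNS} for a later design method based on topological derivatives.

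A defect of size $\varepsilon$ at distance $r\gg\varepsilon$ from the tip changes $J$ only by a relative amount of order $(\varepsilon/r)^2$. Substantial shielding therefore belongs to the opposite range $r<\varepsilon$, in which the parts of the defect interact and no expansion is available. We treat this range for any finite stiffness ratio $k^2>1$, with no restriction on the shape or topology of the defect $\omega$. Let $J_0>0$ be the SERR without defects. Over all $\omega$ of area at most $\pi\varepsilon^2$ and at distance at least $r$ from the tip, we prove for small $\varepsilon$ that
\[
\inf_\omega J(\omega)\asymp J_0\Bigl(\frac r\varepsilon\Bigr)^{2\lambda_+-1},\qquad
\sup_\omega J(\omega)\asymp J_0\Bigl(\frac r\varepsilon\Bigr)^{2\lambda_--1}.
\]
The implied constants depend only on the materials, and
\begin{equation}\label{exponents}
\lambda_+=\frac1\pi\Bigl(k-\frac1k\Bigr)+\frac2\pi\arctan\frac1k,\qquad
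\lambda_-=\frac2\pi\arctan\frac1k .
\end{equation}
We also construct the best shielding design and show that its angular profile is forced.

In the theory of elliptic equations, the closest result is that of Piccinini and Spagnolo \cite{PS}. They found the optimal H\"older exponent $2\lambda_-$ for planar isotropic equations; see \cite{Ric} for extensions and \cite{NPP} for optimal gradient integrability with two phases. Our amplification law is an adaptation of their theorem, and we claim no novelty for $\lambda_-$. Shielding poses the reverse question of how \emph{fast} a solution can decay. The distortion theory of quasiconformal maps \cite{AIM} bounds the decay exponent by $k/2$, which is not sharp for any $k>1$. To our knowledge, the exponent $\lambda_+$, the design attaining it, and the stability of that design are new.

The main obstacle is that the extremal medium is a graded microstructure, so the bound must be exact for two different gradients at the same point. We use the length-area method with polar coordinates in the plane of the displacement and its conjugate function, and we fit these coordinates to the optimal laminate. The bound then reduces to one pointwise inequality and one Jacobian identity. The construction of the design combines a Saint-Venant argument, as in \cite{PS,KL}, with the compensated compactness method of Murat and Tartar \cite{MT}.

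The paper is organized as follows. Section~\ref{sec2} states the control problem. Section~\ref{sec3} proves bounds valid for all defects. Section~\ref{sec4} constructs optimal defects and proves the main results: the optimal values (Theorem~\ref{th1}), the profile of nearly optimal defects (Theorem~\ref{th2}), and the threshold for removing the singularity (Theorem~\ref{th3}). Section~\ref{sec5} discusses the consequences for fracture, and Appendix~\ref{A} compares the optimum with simpler designs.

\section{Shape-topological control of the nonlinear crack}\label{sec2}

We use the model of \cite{KL}, with a larger class of defects.

\subsection{Geometric configuration}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain containing the origin, and let $\Gamma=\{x\in\Omega:x_1\le0,\ x_2=0\}$ be the crack. We write $x=\rho(\cos\theta,\sin\theta)$, so the crack faces are $\theta=\pm\pi$. The jump $\jump u$ is the trace at $\theta=\pi$ minus the trace at $\theta=-\pi$. The disc $\{\rho<t\}$ is denoted by $B_t$.

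A \emph{defect} is any measurable set $\omega\subset\Omega$. For $0<r<\varepsilon$ the admissible defects are
\[
\mathcal A(r,\varepsilon)=\{\omega:\ |\omega|\le\pi\varepsilon^2,\ \omega\cap B_r=\emptyset\}.
\]
A \emph{disc cluster} is a finite union of discs whose closures are pairwise disjoint and do not meet the axis $x_2=0$.

\subsection{Variational problem}

Split $\partial\Omega$ into $\Gamma_D$, of positive length, and $\Gamma_N$. Set
\[
H=\{u\in H^1(\Omega\setminus\Gamma):u=0\text{ on }\Gamma_D\},\qquad
K=\{u\in H:\jump u\ge0\text{ on }\Gamma\}.
\]
As usual, the geometry is assumed to be such that the Poincar\'e and trace inequalities hold in $H$. The shear modulus $\chi_\omega$ equals $1$ outside $\omega$ and $\delta$ in $\omega$, where $0<\delta<\infty$ and $\delta\ne1$. For a load $g\in L^2(\Gamma_N)$, the displacement $u=u^\omega\in K$ is the unique solution of
\begin{equation}\label{VI}
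\int_{\Omega\setminus\Gamma}\chi_\omega\nabla_xu\cdot\nabla_x(\varphi-u)\,dx
\ge\int_{\Gamma_N}g(\varphi-u)\,dS\quad\text{for all }\varphi\in K.
\end{equation}
Equivalently, it minimizes the potential energy over $K$. Let $u^0$ be the solution for $\omega=\emptyset$. Testing each of the two inequalities with the solution of the other gives
\begin{equation}\label{stab}
\|\nabla_x(u^\omega-u^0)\|_{L^2(\Omega\setminus\Gamma)}\le C\|\nabla_xu^0\|_{L^2(\omega)} .
\end{equation}
Here and below, $C$ and the constants in the two-sided estimate $\asymp$ depend only on $\delta$. The same holds for the constants in $O(\cdot)$ in Sections~\ref{sec3} and \ref{sec4}.

To treat soft and stiff defects together, put
\[
k=\max\{\delta,1/\delta\}^{1/2},\quad \kappa=k+1/k,\quad
\sigma_0=\delta^{-1/2},\quad \sigma=\sigma_0\chi_\omega .
\]
Then $\sigma=k$ in the stiff phase and $\sigma=1/k$ in the soft phase. In both phases
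\begin{equation}\label{twophase}
1/\sigma=\kappa-\sigma .
\end{equation}

We mostly work in the conformal coordinates $(s,\theta)$, $s=\ln\rho$. The symbols $\nabla$ and $\iint$ refer to these coordinates, and $\{A,B\}=A_sB_\theta-A_\theta B_s$. Let $\overline B_R\subset\Omega$. Since $\sigma\nabla_xu$ is divergence free in the simply connected set $B_R\setminus\Gamma$, there is a conjugate function $v$ with
\begin{equation}\label{CR}
v_s=\sigma u_\theta,\qquad v_\theta=-\sigma u_s,\qquad\text{hence}\quad\{v,u\}=\sigma|\nabla u|^2 .
\end{equation}
For $t\le R$ we define the local energy
\[
I(t)=\int_{B_t\setminus\Gamma}\sigma|\nabla_xu|^2dx=\iint_{s<\ln t}\sigma|\nabla u|^2 .
\]

\begin{lemma}\label{lem1}
For every defect, every load, and almost every $s<\ln R$,
\begin{equation}\label{flux}
\int_{-\pi}^\pi\sigma u_s\,d\theta=0,\qquad I(e^s)=\int_{-\pi}^\pi\sigma uu_s\,d\theta .
\end{equation}
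The ratio $I(t)/t$ is nondecreasing on each interval of radii whose annulus does not meet $\omega$.
\end{lemma}

\begin{proof}
Let $\eta=\eta(\rho)$ be Lipschitz and supported in $\overline B_R$, with $0\le\eta\le1$. The functions $u\pm\eta$ and $(1\pm\eta)u$ belong to $K$. By \eqref{VI}, the field $\sigma\nabla_xu$ is orthogonal in $L^2$ to $\nabla_x\eta$ and to $\nabla_x(\eta u)$. Letting $\eta$ approach the indicator of a disc gives \eqref{flux}.

Where $\sigma=\sigma_0$, the first identity allows us to subtract the angular mean $\bar u$ from $u$ in the second. Wirtinger's inequality $\|u-\bar u\|\le2\|u_\theta\|$ in $L^2(-\pi,\pi)$ then yields $I(e^s)\le2\sigma_0\|u_s\|\|u_\theta\|\le\frac d{ds}I(e^s)$.
\end{proof}

\subsection{Objective function}

We recall the local structure of the solution from \cite{KKoz,KL}. If the material is homogeneous near the tip, then as $\rho\to0$
\begin{equation}\label{tip}
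u=u(0)+\sqrt{2/\pi}\;c\,\sqrt\rho\,\sin\tfrac\theta2+Z,\qquad
Z=O(\rho),\quad\nabla_xZ=O(1).
\end{equation}
The stress intensity factor $c$ is nonnegative, and the SERR is $J(\omega)=c^2/2$. It follows from \eqref{tip} that
\begin{equation}\label{JI}
J(\omega)=\lim_{t\to0}\frac{I(t)}{2\sigma_0t}.
\end{equation}
We write $J_0=J(\emptyset)$. The control problem is to find
\[
J_{\min}(r,\varepsilon)=\inf_{\omega\in\mathcal A(r,\varepsilon)}J(\omega),\qquad
J_{\max}(r,\varepsilon)=\sup_{\omega\in\mathcal A(r,\varepsilon)}J(\omega).
\]
If $J_0=0$, there is nothing to shield. Our only assumption on the load will be $J_0>0$. The contact set away from the tip may be arbitrary.

\section{Bounds for arbitrary defects}\label{sec3}

Throughout this section $J_0>0$, and the defect is allowed to touch the crack and its tip.

\subsection{The solution near the crack tip}

We first show that a defect of small area cannot close the tip.

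We use two standard facts on planar maps. A nonconstant quasiregular map is a holomorphic function composed with an orientation preserving homeomorphism \cite[Section~5.5]{AIM}, so the argument principle applies to it. A $k$-quasiconformal map $F$ of a disc is quasisymmetric on the concentric disc of half the radius \cite[Section~3.6]{AIM}. In particular, for three points of the smaller disc,
\begin{equation}\label{QS}
|z'-z|\le2|z''-z|\ \Longrightarrow\ |F(z')-F(z)|\le C|F(z'')-F(z)| .
\end{equation}

\begin{lemma}\label{lem2}
There are $0<\varepsilon_0\le R_1$, with $\overline B_{R_1}\subset\Omega$, such that the following holds whenever $|\omega|\le\pi\varepsilon_0^2$. In $\overline B_{R_1}$ the functions $u$ and $v$ are continuous up to the tip and up to each face. After subtracting their values at the tip, and with $F=v+iu$, we have for $0<\rho\le R_1$:
\begin{itemize}
\item[(i)] $v>0$ for $|\theta|<\pi$, while $v=0$ and $\pm u>0$ for $\theta=\pm\pi$;
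\item[(ii)] $|F|^2\asymp I(t)$ for $t/e\le\rho\le t\le R_1$, and $v\asymp|F|$ for $|\theta|\le\pi/2$;
\item[(iii)] $I(R_1)\asymp J_0R_1$.
\end{itemize}
\end{lemma}

\begin{proof}
The map $z=\sqrt{x_1+ix_2}$ takes $B_t\setminus\Gamma$ onto the right half of the disc $\mathbb D_t=\{|z|^2<t\}$ and preserves the energy. We extend displacements and $\sigma$ evenly under the reflection $z\mapsto-\bar z$. A solution with traction-free faces becomes a weak solution in $\mathbb D_t$. Its conjugate can be chosen odd, and then $F$ is $k$-quasiregular with Jacobian $\sigma|\nabla_zu|^2$.

By \eqref{tip} and $J_0>0$, for small $R_0$ the jump $\jump{u^0}$ is bounded below by a positive multiple of $\sqrt\rho$ on $\Gamma\cap\overline B_{2R_0}$. The faces are therefore traction free there. As a point has zero capacity, $u^0$ is harmonic in $\mathbb D_{2R_0}$. The holomorphic function $v^0/\sigma_0+iu^0$ has a positive derivative at $z=0$, again by \eqref{tip}. We decrease $R_0$ so that $F^0=v^0+iu^0$ is injective in $\mathbb D_{2R_0}$ and $v^0>0$ on the positive real axis. By \eqref{JI} we may also assume that the quotient in \eqref{JI}, formed for $u^0$, lies in $(J_0/2,2J_0)$ for $t\le R_0$. Put $R_1=R_0/5$.

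It suffices to show that any sequence with $|\omega_n|\to0$ has a subsequence along which the assertions hold. Let $u_n$ and $\sigma_n$ be the corresponding solutions and coefficients. By \eqref{stab}, $u_n\to u^0$ in $H$, which gives (iii). By Fubini's theorem, along a subsequence $u_n(R,\cdot)\to u^0(R,\cdot)$ in $H^1(-\pi,\pi)$ for some radius $R\in(R_0,2R_0)$.

Let $\hat u_n$ minimize the energy in $B_R\setminus\Gamma$ with $\hat u_n=u_n$ on $\rho=R$ and with \emph{no} constraint on the jump. The difference $d_n=\hat u_n-u_n$ is a test function for the equations of both $\hat u_n$ and $u^0$. Hence
\[
\int_{B_R\setminus\Gamma}\sigma_n|\nabla_xd_n|^2dx
=\int_{B_R\setminus\Gamma}(\sigma_0\nabla_xu^0-\sigma_n\nabla_xu_n)\cdot\nabla_xd_n\,dx ,
\]
and so $\hat u_n\to u^0$ in $H^1(\mathbb D_R)$. The boundary values of $\hat u_n$ are bounded in $C^{1/2}(\partial\mathbb D_R)$. The global H\"older estimate \cite[Theorem~8.29]{GT} makes the convergence uniform on $\overline{\mathbb D}_R$. The odd conjugates $\hat v_n$ converge in $H^1(\mathbb D_R)$ and solve equations with coefficients $1/\sigma_n$, so they converge locally uniformly.

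By the argument principle, $F_n=\hat v_n+i\hat u_n$ is injective in $\mathbb D_{R_0}$ for large $n$. Since $\hat v_n=0$ on the imaginary axis, $\hat u_n$ is strictly monotone along this axis in $\mathbb D_{R_0}$. It is increasing because it is close to $u^0$. Thus $\jump{\hat u_n}>0$ for $0<\rho<R_0$. The same inequality holds for $R_0\le\rho\le R$ by uniform convergence. Extended by $u_n$, the function $\hat u_n$ therefore belongs to $K$ and has no larger energy than $u_n$. By uniqueness, $\hat u_n=u_n$.

We drop the index and normalize $F(0)=0$. The symmetry gives $F(z)-F(-\bar z)=2v(z)$. By injectivity, $v$ has no zero in the open right half of $\mathbb D_{R_0}$, and it is positive there because it is close to $v^0$. This proves (i).

By \eqref{QS} centered at $0$, the values of $|F|$ on $t/e\le|z|^2\le t$ are comparable with each other. The Jordan domain $F(\mathbb D_t)$ contains $0$ and has area $2I(t)$. It lies between the discs of radii $\min_{\partial\mathbb D_t}|F|$ and $\max_{\partial\mathbb D_t}|F|$, so $|F|^2\asymp I(t)$. Finally, $|z|\le|z+\bar z|$ for $|\theta|\le\pi/2$. Applying \eqref{QS} with $z'=0$ and $z''=-\bar z$ gives $|F|\le Cv$. This proves (ii).
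\end{proof}

\subsection{Adapted polar coordinates}

Let $a,h:\mathbb R\to[1/k,k]$ be even and piecewise continuous. They will represent the angular and radial moduli of a comparison medium. Define
\begin{equation}\label{fpq}
f(w)=\frac1{a(w)}+h(w)w^2,\quad
q(w)=\int_0^w\frac{d\tau}{f(\tau)},\quad
p(w)=\int_0^w\frac{h(\tau)\tau}{f(\tau)}\,d\tau,
\end{equation}
and $\lambda=q(+\infty)/\pi\in[1/(2k),k/2]$. Note that
\begin{equation}\label{plog}
p(w)-\tfrac12\ln(1+w^2)=\int_0^w\frac{(h-1/a)\,\tau}{f(\tau)(1+\tau^2)}\,d\tau=O(1).
\end{equation}

For the solution in Lemma~\ref{lem2} we set
\[
w=u/v,\qquad P=\ln v+p(w),\qquad Q=q(w).
\]
If $a=h=1$, then $P+iQ=\ln F$. In general the chain rule gives, almost everywhere,
\begin{equation}\label{grad}
\nabla P=\frac{hw\nabla u+a^{-1}\nabla v}{fv},\qquad
\nabla Q=\frac{\nabla u-w\nabla v}{fv},
\end{equation}
where $a,h,f$ are evaluated at $w$. By \eqref{CR}, $\nabla u\cdot\nabla v=0$ and $|\nabla v|=\sigma|\nabla u|$. Consequently $\{P,Q\}=\sigma|\nabla u|^2/(fv^2)$ and
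\begin{equation}\label{quot}
|\nabla P|^2=\frac{h^2w^2/\sigma+\sigma/a^2}{f}\,\{P,Q\},\qquad
|\nabla Q|^2=\frac{1/\sigma+\sigma w^2}{f}\,\{P,Q\}.
\end{equation}
Both quotients in \eqref{quot} lie in $[k^{-2},k^2]$.

For $0<t_1<t_2\le R_1$ we use the notation
\begin{equation}\label{SG}
S=(\ln t_1,\ln t_2)\times(-\pi,\pi),\qquad
\ell=\ln\frac{t_2}{t_1},\qquad G=\ln\frac{I(t_2)}{I(t_1)} .
\end{equation}

\begin{lemma}\label{lem3}
If $|\omega|\le\pi\varepsilon_0^2$, then for every such pair $(a,h)$
\[
\iint_SP_s=\pi G+O(1),\quad
\iint_SQ_\theta=2\pi\lambda\ell,\quad
\iint_S\{P,Q\}=\pi\lambda G+O(1).
\]
\end{lemma}

\begin{proof}
We have $fv^2\ge|F|^2/k$. By Lemma~\ref{lem2}(ii) and \eqref{quot}, on each part $S'$ of $S$ corresponding to an $s$-interval of length at most one,
\begin{equation}\label{unit}
\iint_{S'}\bigl(|\nabla P|^2+|\nabla Q|^2\bigr)\le C .
\end{equation}
By \eqref{plog}, $P=\ln|F|+O(1)=\frac12\ln I(e^s)+O(1)$, which gives the first formula. By Lemma~\ref{lem2}(i), $Q$ is continuous on $\overline S$ and equals $\pm\pi\lambda$ for $\theta=\pm\pi$. This gives the second.

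Put $\tilde Q=Q-\lambda\theta$, so that $\{P,Q\}=\lambda P_s+\{P,\tilde Q\}$. With the cut-off $\eta(s)=\min\{1,s-\ln t_1,\ln t_2-s\}$ we have $\eta\tilde Q\in H_0^1(S)$. Therefore $\iint_S\{P,\eta\tilde Q\}=0$, that is,
\[
\iint_S\{P,\tilde Q\}=\iint_S(1-\eta)\{P,\tilde Q\}+\iint_S\eta'\tilde QP_\theta .
\]
Both terms on the right are $O(1)$, by \eqref{unit} and the boundedness of $\tilde Q$. The third formula follows.
\end{proof}

\subsection{Growth of the local energy}

The \emph{shielding pair} is
\begin{equation}\label{pair}
a(w)=\begin{cases}k,&|w|\le k^{-2},\\ \kappa/(1+|w|),&k^{-2}\le|w|\le k^2,\\ 1/k,&|w|\ge k^2,\end{cases}
\qquad h(w)=\frac1{\kappa-a(w)} .
\end{equation}
By \eqref{twophase}, $a$ and $h$ are the arithmetic and harmonic means of one mixture of the two phases. The proportion in \eqref{pair} is the one that minimizes $f(w)$.

In the three ranges of \eqref{pair}, $f$ equals $1/k+kw^2$, $(1+|w|)^2/\kappa$, and $k+w^2/k$. Their contributions to $q(+\infty)$ are $\arctan(1/k)$, $k-1/k$, and $\arctan(1/k)$. Thus $\lambda=\lambda_+$.

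The \emph{amplifying pair} is $a=h=1/k$ for $|w|<1$ and $a=h=k$ for $|w|\ge1$. For this pair $q(1)=\arctan(1/k)=q(+\infty)/2$, so $\lambda=\lambda_-$.

\begin{proposition}\label{prop1}
Let $|\omega|\le\pi\varepsilon_0^2$. In the notation \eqref{SG},
\begin{gather}
2\lambda_-\ell-C\le G\le2\lambda_+\ell+C,\label{growth}\\
|G-\ell|\le C+C\int_{\omega\cap(B_{t_2}\setminus B_{t_1})}\frac{dx}{\rho^2}.\label{TW}
\end{gather}
Moreover, for the shielding pair, $D:=\{P,Q\}-|\nabla P|^2\ge0$ and
\begin{equation}\label{deficit}
E:=\iint_S\bigl(D+|\nabla(P-\lambda_+s)|^2\bigr)=\pi\lambda_+(2\lambda_+\ell-G)+O(1).
\end{equation}
\end{proposition}

\begin{proof}
Take the shielding pair. From \eqref{twophase} we get $1/\sigma=1/h+a-\sigma$, and hence
\begin{equation}\label{key}
\frac{h^2w^2}\sigma+\frac\sigma{a^2}=f+\frac{(\sigma-a)(1-a^2h^2w^2)}{a^2}\le f .
\end{equation}
To check the inequality, consider the three ranges of \eqref{pair}. In the first, $\sigma\le a$ and $ah|w|\le1$. In the second, $ah|w|=1$. In the third, $\sigma\ge a$ and $ah|w|\ge1$. By \eqref{quot} and \eqref{key}, $D\ge0$. The integrand of $E$ equals $\{P,Q\}-2\lambda_+P_s+\lambda_+^2$, so Lemma~\ref{lem3} gives \eqref{deficit}. Since $E\ge0$, the upper bound in \eqref{growth} follows.

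For the amplifying pair, $f$ is the larger of the two possible values of $1/\sigma+\sigma w^2$. Thus $\{P,Q\}\ge|\nabla Q|^2\ge2\lambda_-Q_\theta-\lambda_-^2$. Integration with Lemma~\ref{lem3} gives the lower bound in \eqref{growth}.

Finally take $a=h=\sigma_0$, for which $\lambda=1/2$. Outside $\omega$ both quotients in \eqref{quot} equal one. Let $b=1$ outside $\omega$ and $b=k^2$ in $\omega$. Then
\[
\{P,Q\}\ge\frac{P_s^2}b\ge P_s-\frac b4,\qquad
\{P,Q\}\ge\frac{Q_\theta^2}b\ge Q_\theta-\frac b4 .
\]
By Lemma~\ref{lem3}, these inequalities yield $|G-\ell|\le C+\frac1{2\pi}\iint_S(b-1)$. As $ds\,d\theta=dx/\rho^2$, this proves \eqref{TW}.
\end{proof}

Estimate \eqref{TW} is of the classical Teichm\"uller--Wittich type, see \cite[Chapter~V]{LV}.

\begin{remark}
Lemmas~\ref{lem2} and \ref{lem3} and Proposition~\ref{prop1} remain true if the modulus in $\omega$ is any measurable function with values between $1$ and $\delta$. Indeed, $1/\sigma\le\kappa-\sigma$ on $[1/k,k]$, which suffices for the inequality in \eqref{key}, and $1/\sigma+\sigma w^2$ is convex in $\sigma$. Intermediate materials therefore do not improve the exponents.
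\end{remark}

\section{Optimal defects}\label{sec4}

We now show that \eqref{growth} is sharp and draw the consequences for the control problem.

\subsection{The graded laminate}

Each pair $(a,h)$ generates a separated solution. For $|\theta|<\pi$ put
\[
W(\theta)=q^{-1}(\lambda\theta),\qquad V=e^{-p(W)},\qquad U=WV .
\]
Then $W'=\lambda f(W)$. From \eqref{fpq} and \eqref{plog} we obtain
\begin{equation}\label{ODE}
U'=\frac{\lambda V}{a(W)},\quad V'=-\lambda h(W)U,\quad U^2+V^2\asymp1,\quad V(\pm\pi)=0 .
\end{equation}

For the shielding pair write $a_*(\theta)=a(W(\theta))$ and $h_*=1/(\kappa-a_*)$. On $k^{-2}<w<k^2$ we have $a'=-1/f=-q'$. Hence $a_*$ is affine, with slope $-\lambda_+$, on the corresponding interval of angles. Explicitly, $a_*=1/k+(k-1/k)m_*$, where
\begin{equation}\label{profile}
m_*(\theta)=\begin{cases}1,&|\theta|\le\theta_*,\\[2pt]
\dfrac{\pi-\theta_*-|\theta|}{\pi-2\theta_*},&\theta_*\le|\theta|\le\pi-\theta_*,\\[6pt]
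0,&|\theta|\ge\pi-\theta_*,\end{cases}
\qquad\theta_*=\frac{\arctan(1/k)}{\lambda_+}.
\end{equation}
The function $m_*$ is the volume fraction of the stiff phase. The design thus has a stiff wedge ahead of the tip, soft wedges along the faces, and graded layers in between.

By \eqref{ODE}, $-(a_*U')'=\lambda_+^2h_*U$ and $U'(\pm\pi)=0$, and $U$ has exactly one zero. By Sturm's oscillation theorem, $\lambda_+^2$ is the first positive eigenvalue of this Neumann problem. Therefore
\begin{equation}\label{Wirt}
\lambda_+^2\min_{\beta\in\mathbb R}\int_{-\pi}^\pi h_*(\varphi-\beta)^2d\theta\le\int_{-\pi}^\pi a_*(\varphi')^2d\theta
\quad\text{for }\varphi\in H^1(-\pi,\pi).
\end{equation}

The next lemma replaces the laminate by finitely many inclusions. It does not assume $J_0>0$, and it allows contact anywhere on the crack.

\begin{lemma}\label{lem4}
Let $\ell>0$ and $\gamma>1$. There is a disc cluster $\omega^*$, compactly contained in $\{e^{-\ell}<\rho<1\}$ and depending only on $\delta,\ell,\gamma$, with the following property. If $\overline B_t\subset\Omega$ and $\omega$ coincides with $t\omega^*$ in $B_t\setminus B_{te^{-\ell}}$, then for every load
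\begin{equation}\label{decay}
I(te^{-\ell})\le\gamma\,e^{-2\lambda_+\ell}I(t).
\end{equation}
\end{lemma}

\begin{proof}
Let $S=(-\ell,0)\times(-\pi,\pi)$, and let $\langle\cdot\rangle$ denote the fractional part. Define $\sigma_n^\circ=k$ where $\langle ns\rangle<m_*(\theta)$ and $\sigma_n^\circ=1/k$ elsewhere in $S$. Then $\sigma_n^\circ-a_*=\partial_sb_n$ for the Lipschitz function
\[
b_n=\frac{k-1/k}n\bigl(\min\{\langle ns\rangle,m_*\}-m_*\langle ns\rangle\bigr),
\qquad|b_n|+|\partial_\theta b_n|\le\frac Cn .
\]
By Vitali's covering theorem there is a disc cluster $\omega_n$, compactly contained in the annulus, whose coefficient $\sigma_n$ differs from $\sigma_n^\circ$ on a subset of $S$ of measure at most $1/n$.

For any sequence $y_n$ bounded in $H^1(S)$ we claim that
\begin{equation}\label{cc}
(\sigma_n-a_*)\,\partial_\theta y_n\to0\quad\text{in }\mathcal D'(S).
\end{equation}
Indeed, the left side equals $\{b_n,y_n\}+\partial_\theta b_n\,\partial_sy_n+(\sigma_n-\sigma_n^\circ)\partial_\theta y_n$. The last two terms tend to zero in $L^1$. For the first, $\iint\varphi\{b_n,y_n\}=-\iint b_n\{\varphi,y_n\}\to0$ for every test function $\varphi$.

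Suppose that no $\omega_n$ has the required property. After rescaling and normalization we obtain functions $u_n,v_n$ on $S$ which satisfy \eqref{CR} and \eqref{flux} with the coefficient $\sigma_n$. Their local energies $i_n(s)$ are nondecreasing, with
\[
i_n(0)=1,\qquad i_n(-\ell)>\gamma e^{-2\lambda_+\ell}.
\]
Both \eqref{CR} and \eqref{flux} persist when constants are subtracted, so we may assume that $u_n$ and $v_n$ have mean zero. Along a subsequence, $u_n\to u$ and $v_n\to v$ weakly in $H^1(S)$ and strongly in $L^2(S)$. By Helly's theorem we may also assume $i_n\to i$ pointwise on $[-\ell,0]$.

By \eqref{CR} and \eqref{twophase}, $\partial_sv_n=\sigma_n\partial_\theta u_n$ and $\partial_su_n=-(\kappa-\sigma_n)\partial_\theta v_n$. Applying \eqref{cc} to $u_n$ and to $v_n$, we find
\[
v_s=a_*u_\theta,\qquad v_\theta=-h_*u_s .
\]
In particular $\sigma_n\partial_su_n=-\partial_\theta v_n\to h_*u_s$ weakly in $L^2(S)$. Passing to the limit in \eqref{flux} gives
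\[
\int_{-\pi}^\pi h_*u_s\,d\theta=0,\qquad i(s)=\int_{-\pi}^\pi h_*uu_s\,d\theta\quad\text{for a.e. }s.
\]
Together with \eqref{Wirt} and the Cauchy--Schwarz inequality, these identities imply
\[
2\lambda_+i(s)\le\int_{-\pi}^\pi(a_*u_\theta^2+h_*u_s^2)\,d\theta .
\]
By weak continuity of Jacobians, the nonnegative densities $\sigma_n|\nabla u_n|^2=\{v_n,u_n\}$ converge in $\mathcal D'(S)$ to $\{v,u\}=a_*u_\theta^2+h_*u_s^2$. Hence
\[
i(s)-i(-\ell)\ge2\lambda_+\int_{-\ell}^si(\tau)\,d\tau\qquad(-\ell\le s\le0).
\]
Gronwall's inequality gives $1=i(0)\ge e^{2\lambda_+\ell}i(-\ell)\ge\gamma$, a contradiction.
\end{proof}

\subsection{Optimal values of the SERR-function}

We can now prove the main result.

\begin{theorem}\label{th1}
Let $J_0>0$, and let $\varepsilon_0$ be as in Lemma~\ref{lem2}. For all $0<r<\varepsilon\le\varepsilon_0$,
\begin{equation}\label{main}
J_{\min}(r,\varepsilon)\asymp J_0\Bigl(\frac r\varepsilon\Bigr)^{2\lambda_+-1},\qquad
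J_{\max}(r,\varepsilon)\asymp J_0\Bigl(\frac r\varepsilon\Bigr)^{2\lambda_--1},
\end{equation}
with $\lambda_\pm$ from \eqref{exponents} and with constants depending only on $\delta$.

The order of $J_{\max}$ is attained by a half-annulus. The order of $J_{\min}$ is attained by a disc cluster in $B_\varepsilon\setminus B_r$ which depends only on $\delta,r,\varepsilon$. Under any other load $\tilde g$, this cluster gives
\[
J\le C_1\|\tilde g\|^2_{L^2(\Gamma_N)}(r/\varepsilon)^{2\lambda_+-1},
\]
where $C_1$ is independent of $r$, $\varepsilon$, and $\tilde g$.
\end{theorem}

\begin{proof}
Let $\omega\in\mathcal A(r,\varepsilon)$. Since $\int_{\omega\setminus B_\varepsilon}\rho^{-2}dx\le\pi$, estimate \eqref{TW} between the radii $\varepsilon$ and $R_1$, together with Lemma~\ref{lem2}(iii), gives $I(\varepsilon)\asymp J_0\varepsilon$. Estimate \eqref{TW} between the radii $t$ and $r$, with $t\to0$ and \eqref{JI}, gives $I(r)\asymp J(\omega)r$. Taking $t_1=r$ and $t_2=\varepsilon$ in \eqref{SG}, we conclude that
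\begin{equation}\label{JG}
J(\omega)\asymp J_0\,e^{\ell-G},\qquad\ell=\ln(\varepsilon/r).
\end{equation}
The lower bound for $J_{\min}$ and the upper bound for $J_{\max}$ now follow from \eqref{growth}.

Next take $\omega=\varepsilon\omega^*$, with $\omega^*$ from Lemma~\ref{lem4} for this $\ell$ and $\gamma=2$. Then $G\ge2\lambda_+\ell-\ln2$, and \eqref{JG} gives the upper bound for $J_{\min}$. For an arbitrary load $\tilde g$, Lemma~\ref{lem1}, \eqref{JI}, and \eqref{decay} yield
\[
2\sigma_0J\le\frac{I(r)}r\le2\Bigl(\frac r\varepsilon\Bigr)^{2\lambda_+-1}\frac{I(\varepsilon)}\varepsilon
\le2\Bigl(\frac r\varepsilon\Bigr)^{2\lambda_+-1}\frac{I(R_1)}{R_1}.
\]
The energy estimate for \eqref{VI} bounds $I(R_1)$ by a multiple of $\|\tilde g\|^2$.

It remains to bound $J_{\max}$ from below. Let $\omega$ be that half of the annulus $r<\rho<\varepsilon$ for which $\sigma=1/k$ when $|\theta|<\pi/2$ and $\sigma=k$ when $|\theta|>\pi/2$. In this annulus $\sigma=a(W)=h(W)$ for the amplifying pair. With the corresponding $U,V$ from \eqref{ODE}, put
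\[
y(s)=\int_{-\pi}^\pi\sigma^{-1}vV\,d\theta,\qquad s_1:=\ln r\le s\le s_1+\ell .
\]
By Lemma~\ref{lem2}, $y(s)\asymp I(e^s)^{1/2}$. We use \eqref{CR}, \eqref{ODE}, and the vanishing of $v$ and $V$ on the faces to compute, in the sense of distributions,
\[
y'=\int u_\theta V\,d\theta=\lambda_-\int\sigma uU\,d\theta,\qquad
y''=-\lambda_-\int v_\theta U\,d\theta=\lambda_-^2y .
\]
If $\ell\ge1$, it follows that
\[
y(s_1+\ell)=\frac{y(s_1+1)\sinh(\lambda_-\ell)-y(s_1)\sinh(\lambda_-(\ell-1))}{\sinh\lambda_-}
\le Ce^{\lambda_-\ell}y(s_1),
\]
because $0<y(s_1+1)\le Cy(s_1)$ by \eqref{growth}. Thus $G\le2\lambda_-\ell+C$. For $\ell<1$ this inequality follows directly from \eqref{growth}. Formula \eqref{JG} completes the proof.
\end{proof}

\subsection{Profile of nearly optimal defects}

For $\omega\in\mathcal A(r,\varepsilon)$ and $\ell=\ln(\varepsilon/r)$, let
\[
m_\omega(\theta)=\frac1\ell\,\bigl|\{s\in(\ln r,\ln\varepsilon):\sigma(s,\theta)=k\}\bigr|
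\]
be the logarithmic density of the stiff phase on the ray of angle $\theta$.

\begin{theorem}\label{th2}
Under the assumptions of Theorem~\ref{th1}, let $\omega\in\mathcal A(r,\varepsilon)$ satisfy $J(\omega)\le\Lambda J_{\min}(r,\varepsilon)$ for some $\Lambda\ge1$. Then, with $m_*$ from \eqref{profile},
\[
\int_{-\pi}^\pi|m_\omega-m_*|\,d\theta\le C\Bigl(\frac{1+\ln\Lambda}{\ln(\varepsilon/r)}\Bigr)^{1/2}.
\]
\end{theorem}

\begin{proof}
We use the shielding pair, with $t_1=r$, $t_2=\varepsilon$, and $\lambda=\lambda_+$. By \eqref{main} and \eqref{JG}, $2\lambda\ell-G\le C+\ln\Lambda$. Hence $E\le C(1+\ln\Lambda)$ by \eqref{deficit}.

Put $\tilde P=P-\lambda s$ and $\mathcal R=|\nabla\tilde P|+|Q_\theta-\lambda|$. The definition of $D$ can be written as
\[
\lambda(Q_\theta-\lambda)=D+2\lambda\tilde P_s+|\nabla\tilde P|^2-\{\tilde P,Q\}.
\]
By \eqref{quot}, $|\nabla Q|\le C|\nabla P|\le C(1+|\nabla\tilde P|)$. Thus $\mathcal R\le C(D+|\nabla\tilde P|+|\nabla\tilde P|^2)$, and
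\begin{equation}\label{res}
\iint_S\mathcal R\le C\bigl(E+\sqrt{\ell E}\bigr).
\end{equation}

Inverting \eqref{grad} gives $\nabla u=u\nabla P+a^{-1}v\nabla Q$ and $\nabla v=v\nabla P-hu\nabla Q$. The two equations \eqref{CR} become
\[
P_s-hwQ_s=\sigma\Bigl(wP_\theta+\frac{Q_\theta}a\Bigr),\qquad
P_s+\frac{Q_s}{aw}=\frac1\sigma\Bigl(hQ_\theta-\frac{P_\theta}w\Bigr).
\]
We use the first where $|w|\le1$. Where $|w|>1$ we use the second, together with the identity $h/\sigma-1=h(a-\sigma)$. In both cases we obtain
\begin{equation}\label{psi}
\lambda\bigl(a(w)-\sigma\bigr)=\psi(w)Q_s+O(\mathcal R),
\end{equation}
where $\psi=ahw$ for $|w|\le1$ and $\psi=1/(ahw)$ for $|w|>1$. Since $|\psi|\le1$, the function $\Psi(w)=\int_0^w\psi/f\,d\tau$ is bounded, and $\psi(w)Q_s=\partial_s\Psi(w)$.

Furthermore $a(w)=a_*(Q/\lambda)$, and $a_*$ has Lipschitz constant $\lambda$. Therefore
\[
|a(w)-a_*(\theta)|\le|Q-\lambda\theta|\le\int_{-\pi}^\pi\mathcal R(s,\theta')\,d\theta' .
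\]
We integrate \eqref{psi} in $s$, take absolute values, and integrate in $\theta$. With \eqref{res} this gives
\[
\Bigl(k-\frac1k\Bigr)\ell\int_{-\pi}^\pi|m_\omega-m_*|\,d\theta
=\int_{-\pi}^\pi\Bigl|\int_{\ln r}^{\ln\varepsilon}(\sigma-a_*)\,ds\Bigr|d\theta
\le C\bigl(1+E+\sqrt{\ell E}\bigr).
\]
The assertion follows if $1+\ln\Lambda\le\ell$. Otherwise it is trivial, because $|m_\omega-m_*|\le1$.
\end{proof}

\subsection{Removal of the stress singularity}

Finally we let the defects accumulate at the tip. The exponent $\lambda_+$ increases strictly from $1/2$ to $\infty$ as $k$ increases from $1$. It equals $1$ at the unique root $k_*>1$ of
\[
k_*-1/k_*=2\arctan k_*,\qquad k_*^2\approx7.92 .
\]

\begin{theorem}\label{th3}
{\rm(i)} Let $0<\lambda<\lambda_+$ and $\overline B_\varepsilon\subset\Omega$. There is a self-similar union $\omega\subset B_\varepsilon$ of disjoint discs such that, for every load,
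\[
|\nabla_xu^\omega|\le C_2\|g\|_{L^2(\Gamma_N)}\,\rho^{\lambda-1}\quad\text{a.e. in }B_{\varepsilon/e},
\]
with $C_2$ independent of $g$.

{\rm(ii)} Let $J_0>0$. There is $c_2>0$ such that every defect with $|\omega|\le\pi\varepsilon_0^2$ satisfies
\[
\operatorname*{ess\,sup}_{B_t}|\nabla_xu^\omega|\ge c_2\,t^{\lambda_+-1}\quad\text{for }0<t<R_1 .
\]

In particular, defects of arbitrarily small area can make the stress bounded near the tip if $k>k_*$. If $k<k_*$ and $J_0>0$, no defect of area at most $\pi\varepsilon_0^2$ can do so.
\end{theorem}

\begin{proof}
By \eqref{growth} and Lemma~\ref{lem2}(iii), $I(t)\ge C^{-1}J_0R_1(t/R_1)^{2\lambda_+}$. This proves (ii).

For (i), take $\omega^*$ from Lemma~\ref{lem4} with $\ell=1$ and $\gamma=e^{2(\lambda_+-\lambda)}$. Put $t_j=\varepsilon e^{-j}$ and $\omega=\bigcup_{j\ge0}t_j\omega^*$. Iterating \eqref{decay} gives $I(t_j)\le e^{-2\lambda j}I(\varepsilon)$. It therefore suffices to show that
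\begin{equation}\label{Lip}
|\nabla_xu|\le C'\,t_j^{-1}I(t_{j-1})^{1/2}\quad\text{for }t_{j+1}\le\rho\le t_j,\ j\ge1,
\end{equation}
with $C'$ independent of $j$ and $g$.

After scaling by $t_j$, the configuration in $e^{-2}<\rho<e$ is the same for all $j\ge1$. Cover the annulus $e^{-1}\le\rho\le1$ by finitely many small discs. Choose them so that each doubled disc either avoids $\Gamma$, or is centered on $\Gamma$ and avoids the defects and the tip.

In discs of the first kind, \eqref{Lip} is the interior gradient estimate for piecewise constant coefficients with smooth interfaces \cite{LiV}. In discs of the second kind, split $u$ into its even and odd parts in $x_2$. The energy splits accordingly, and the constraint involves only the odd part. The even part is thus harmonic. The odd part solves the Signorini problem with zero obstacle in the upper half-disc, so its gradient in the smaller half-disc is bounded by a multiple of its $L^2$-norm \cite[Chapter~9]{PSU}. The odd part vanishes on $\theta=0$, so the Poincar\'e inequality bounds this norm by a multiple of $I(t_{j-1})^{1/2}$. Scaling back gives \eqref{Lip}.
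\end{proof}

\section{Discussion}\label{sec5}

The solution of \eqref{VI} is positively homogeneous in $g$. By Griffith's criterion, the load at which the crack starts to grow is therefore proportional to $J^{-1/2}$. Theorem~\ref{th1} shows that admissible defects can raise this load by a factor of order $(\varepsilon/r)^{\lambda_+-1/2}$, and by no more. For fixed $r>0$ they never make the SERR vanish. For any contrast and any prescribed area, however, the crack can be arrested under a given load by taking $r$ small enough. The exponent is the same for $\delta$ and $1/\delta$.

There is a formal consistency check with the topological derivative. For weak contrast, a defect element $dx$ near the tip changes $\ln J$ by $(1-\delta)\cos\theta\,dx/(2\pi\rho^2)$. This agrees with \cite{KL} except for the sign, which we find to be opposite to that in the arXiv version: a soft defect ahead of the tip amplifies. Summation over a half-annulus gives $\mp|1-\delta|\ell/\pi$, in agreement with the expansion $2\lambda_\pm-1=\pm|1-\delta|/\pi+O(|1-\delta|^2)$. None of our proofs uses this calculation.

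We have not determined the best constants in \eqref{main}, or the number of discs needed in Lemma~\ref{lem4}. The results concern the given crack and do not address nucleation of new cracks at the inclusions. The proofs rely on the scalar structure of the anti-plane model, and we make no claim for plane elasticity.

\appendix
\section{Fan and ring shaped defects}\label{A}

For comparison we compute the exponents of two simpler families.

For a \emph{fan} of sectors, $\sigma=\sigma(\theta)$. The leading separated solution $u=\rho^\lambda U$, $v=\rho^\lambda V$ has $V>0$ in $(-\pi,\pi)$. The ratio $W=U/V$ increases from $-\infty$ to $\infty$ and satisfies $W'=\lambda(1/\sigma+\sigma W^2)$. Hence
\[
2\pi\lambda\le\int_{-\infty}^\infty\frac{dw}{\min\{1/k+kw^2,\;k+w^2/k\}}=4\arctan k .
\]
Equality holds when the stiff phase fills $|\theta|<\pi/2$. In particular $\lambda<1$, so no two-phase fan eliminates the singular mode, however large the contrast.

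For fine concentric \emph{rings}, the effective moduli $a$ and $h=1/(\kappa-a)$ are constant. Then \eqref{fpq} gives $\lambda=\frac12\sqrt{a(\kappa-a)}\le\kappa/4$.

The table lists these exponents, the optimum, and the general quasiconformal bound.
\[
\begin{array}{c|cccc}
k^2&\text{best fan}&\text{best rings}&\lambda_+&k/2\\ \hline
4&0.705&0.625&0.773&1\\
9&0.795&0.833&1.054&1.5\\
100&0.937&2.525&3.215&5
\end{array}
\]

\begin{thebibliography}{99}

\bibitem{AIM} K. Astala, T. Iwaniec and G. Martin, \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.

\bibitem{GT} D. Gilbarg and N.S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Hut} J.W. Hutchinson, Crack tip shielding by micro-cracking in brittle solids, \emph{Acta Metall.} \textbf{35} (1987), 1605--1619.

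\bibitem{KK} A.M. Khludnev and V.A. Kovtunenko, \emph{Analysis of Cracks in Solids}, WIT Press, 2000.

\bibitem{KKoz} A.M. Khludnev and V.A. Kozlov, Asymptotics of solutions near crack tips for Poisson equation with inequality type boundary conditions, \emph{Z. Angew. Math. Phys.} \textbf{59} (2008), 264--280.

\bibitem{KLS} A. Khludnev, G. Leugering and M. Specovius-Neugebauer, Optimal control of inclusion and crack shapes in elastic bodies, \emph{J. Optim. Theory Appl.} \textbf{155} (2012), 54--78.

\bibitem{KL} V.A. Kovtunenko and G. Leugering, A shape-topological control problem for nonlinear crack-defect interaction: the anti-plane variational model, \emph{SIAM J. Control Optim.} \textbf{54} (2016), 1329--1351; arXiv:1501.01815.

\bibitem{LV} O. Lehto and K.I. Virtanen, \emph{Quasiconformal Mappings in the Plane}, 2nd ed., Springer, 1973.

\bibitem{LiV} Y.Y. Li and M. Vogelius, Gradient estimates for solutions to divergence form elliptic equations with discontinuous coefficients, \emph{Arch. Ration. Mech. Anal.} \textbf{153} (2000), 91--151.

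\bibitem{MP} A. M\"unch and P. Pedregal, Relaxation of an optimal design problem in fracture mechanic: the anti-plane case, \emph{ESAIM Control Optim. Calc. Var.} \textbf{16} (2010), 719--743.

\bibitem{MT} F. Murat and L. Tartar, H-convergence, in: \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, 1997, 21--43.

\bibitem{NPP} V. Nesi, M. Palombaro and M. Ponsiglione, Gradient integrability and rigidity results for two-phase conductivities in two dimensions, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} \textbf{31} (2014), 615--638.

\bibitem{PSU} A. Petrosyan, H. Shahgholian and N. Uraltseva, \emph{Regularity of Free Boundaries in Obstacle-Type Problems}, American Mathematical Society, 2012.

\bibitem{PS} L.C. Piccinini and S. Spagnolo, On the H\"older continuity of solutions of second order elliptic equations in two variables, \emph{Ann. Scuola Norm. Sup. Pisa} \textbf{26} (1972), 391--402.

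\bibitem{PMMM} A. Piccolroaz, G. Mishuris, A. Movchan and N. Movchan, Perturbation analysis of Mode III interfacial cracks advancing in a dilute heterogeneous material, \emph{Int. J. Solids Struct.} \textbf{49} (2012), 244--255.

\bibitem{Ric} T. Ricciardi, On planar Beltrami equations and H\"older regularity, \emph{Ann. Acad. Sci. Fenn. Math.} \textbf{33} (2008), 143--158.

\bibitem{SH} D.K.M. Shum and J.W. Hutchinson, On toughening by microcracks, \emph{Mech. Mater.} \textbf{9} (1990), 83--91.

\bibitem{XNS} M. Xavier, A.A. Novotny and J. Soko{\l}owski, Growth control of cracks under contact conditions based on the topological derivative of the Rice's integral, \emph{Control Cybernet.} \textbf{48} (2019), no.~2.

\end{thebibliography}

\end{document}
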